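# A MULTIPLIER RULE FOR VARIATIONS INDEXED BY A MATROID, WITH A SHARP BOUND ON THE EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Canon, Cullum and Polak [1] derived the first order conditions of nonlinear programming and discrete optimal control from one theorem: if $\hat z$ minimizes a smooth function on a set $\Omega$ subject to $m$ smooth equations, then every convex cone that linearizes $\Omega$ at $\hat z$ has a multiplier. Halkin [2] later showed that continuous data need only be differentiable at $\hat z$. Further classes of cones are due to Boltyanskii [3], Sussmann [4], and Palladino and Rampazzo [5]. All these rules concern variations that can be combined freely, so that when $\Omega$ has several branches, each receives its own multiplier. The rules of Clarke [6] and Mordukhovich [7] give one multiplier for any closed set, but it may violate the inequality of [1] along the branches. The purpose of this paper is to find one multiplier for which the violations are few.

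The first part of the paper treats the Basic Problem of [1]. To the convex cone we add a family of variations which need only be combinable, in a continuous way, along the independent sets of a matroid. Under Halkin's assumptions on the data, Theorem 1 gives a multiplier for the cone whose violations in this family have rank at most $m$. The rank is in fact less than the dimension of the cone of classical multipliers. For a product of arbitrary sets, it follows that one multiplier serves all directions attainable along arcs, in all but $m$ factors. For continuously differentiable data and closed semialgebraic factors, Theorem 3 strengthens Mordukhovich's rule in the same way: the limiting normal can be taken to be a regular normal in all but $m$ factors. The bound $m$ cannot be lowered.

The second part applies these results to restricted supports, nonlinear programming and optimal control. In particular, consider a discrete system with a fixed initial state, $\ell$ terminal equations and no other state constraints. If its velocity sets are star-shaped about the optimal velocity, the maximum principle holds at all but $\ell$ stages, whatever the horizon.

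The closest antecedents known to me are these. For linear data, the bound $m$ is a form of the colorful Carathéodory and Helly theorems [8], extended to matroids by Kalai and Meshulam [9]. Exceptions bounded by a dimension are familiar from the Shapley–Folkman lemma and from Anderson's welfare theorem [10]. For complementarity constraints, Gfrerer's strong M-stationarity [11] gives a count of this type, under a constraint qualification and an independence assumption. The device of choosing a variation continuously as a function of the multiplier comes from the index theory of quadratic maps [12]. To my knowledge Theorems 1, 2 and 3 are new.

## I. THE BASIC PROBLEM

### Statement of the Basic Problem

We are given $f:E^n\to E^1$, $r:E^n\to E^m$ and an arbitrary set $\Omega\subset E^n$. The Basic Problem is to minimize $f(z)$ over the points $z\in\Omega$ with $r(z)=0$. A local minimizer $\hat z$ is called an *optimal solution*.

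Unless more is stated, we assume only that $r$ is continuous and that $F=(f,r)$ is differentiable at $\hat z$, with Jacobian matrix $F'$. Vectors in $E^{m+1}$ are written $\psi=(\psi^0,\dots,\psi^m)$. Norms are Euclidean, and cones contain their vertex $0$.

### Necessary Condition for Optimality

A *matroid* is a set $\mathcal M$, possibly infinite, with a nonempty family of finite subsets called *independent*. Subsets of independent sets are independent. If $I,J$ are independent and $|I|<|J|$, then $I\cup\{e\}$ is independent for some $e\in J\setminus I$. The *rank* $\operatorname{rk}V$ of $V\subset\mathcal M$ is the supremum of the sizes of its independent subsets.

**Definition.** Let $C\subset E^n$ be a convex cone and let $(v^e)_{e\in\mathcal M}$ be vectors of $E^n$ indexed by a matroid. They form a *linearization of the third kind* of $\Omega$ at $\hat z$ if the following holds for all $\delta z^1,\dots,\delta z^s\in C$ and every finite $Q\subset\mathcal M$. On the compact set
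$$P=\{(\mu,\lambda)\in[0,1]^s\times[0,1]^Q:\ \{e:\lambda_e>0\}\text{ is independent}\}$$
there are, for all small $t>0$, continuous maps $\zeta_t:P\to\Omega$ such that, uniformly on $P$,

$$(1)\qquad \zeta_t(\mu,\lambda)=\hat z+t\Big(\sum_j\mu_j\,\delta z^j+\sum_{e\in Q}\lambda_ev^e\Big)+o(t).$$

If this holds with $\mathcal M$ empty, we call $C$ a *tent*.

Boltyanskii's tents [3] and the QDQ approximating cones of [5] are tents in this sense. So are the linearizations of the first kind of [1], because a finitely generated cone is a finite union of cones with linearly independent generators.

The multipliers for $C$, with zero adjoined, and the abnormal ones among them form the closed convex cones

$$(2)\qquad \Psi=\{\psi:\ \psi^0\le0,\ \langle\psi,F'\delta z\rangle\le0\text{ for all }\delta z\in \overline C\},\qquad \Psi_0=\{\psi\in\Psi:\psi^0=0\}.$$

The set of *violations* of a vector $\psi$ is

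$$(3)\qquad V(\psi)=\{e\in\mathcal M:\ \langle\psi,F'v^e\rangle>0\}.$$

**Theorem 1.** Let $\hat z$ be an optimal solution, and let $C$ and $(v^e)_{e\in\mathcal M}$ form a linearization of the third kind of $\Omega$ at $\hat z$. Then at least one of the following holds:

(i) there is a $\psi\in\Psi$ with $\psi^0<0$ and $\operatorname{rk}V(\psi)<\dim\Psi$;

(ii) there is a nonzero $\psi\in\Psi_0$ with $\operatorname{rk}V(\psi)<\dim\Psi_0$.

In particular $\operatorname{rk}V(\psi)\le m$ in case (i), and $\operatorname{rk}V(\psi)\le m-1$ in case (ii).

The proof uses one lemma. Let $S$ be the unit sphere of $E^{m+1}$ and put $y^e=F'v^e$. For finite $Q\subset\mathcal M$, let $\Delta(Q)$ be the set of $\lambda\in[0,1]^Q$ with $\sum\lambda_e=1$ and independent support. We regard $\Delta(Q')$ as a subset of $\Delta(Q)$ when $Q'\subset Q$.

A *selection* on $U\subset S$ is a continuous map $\lambda:U\to\Delta(Q)$, with $Q$ finite, such that for some $\gamma>0$

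$$(4)\qquad \lambda_e(\psi)>0\quad\text{implies}\quad\langle\psi,y^e\rangle\ge\gamma .$$

**Lemma 1.** Let $X_0\subset X\subset S$ be compact, and let $X$ lie in a linear subspace $L$ of dimension $\nu$. Suppose that there is a selection on a neighborhood of $X_0$ in $S$, and that $\operatorname{rk}V(\psi)\ge\nu$ for all $\psi\in X\setminus X_0$. Then there is a selection on a neighborhood of $X$ in $S$.

**Proof.** We may assume that $X$ is nonempty. Let the given selection be defined on an open set $U_0\supset X_0$, with data $Q,\gamma$. At each point of the compact set $X\setminus U_0$, the functions $\langle\cdot,y^e\rangle$ are positive for $\nu$ independent elements $e$. After enlarging $Q$ and decreasing $\gamma$, we therefore have an open set $U_1\supset X\setminus U_0$ on which
$$\operatorname{rk}\{e\in Q:\langle\psi,y^e\rangle\ge\gamma\}\ge\nu .$$

Triangulate the $(\nu-1)$-sphere $L\cap S$ so finely that every closed simplex meeting $X$ lies in $U_0\cup U_1$, and that each function $\langle\cdot,y^e\rangle$, $e\in Q$, varies by less than $\gamma/2$ on each simplex. The simplices meeting $X$, with their faces, form a complex $K$ which is a neighborhood of $X$ in $L\cap S$. For a simplex $\sigma$ of $K$ put
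$$Q_\sigma=\{e\in Q:\ \max_{\psi\in\sigma}\langle\psi,y^e\rangle\ge\gamma\}.$$
If $\sigma'$ is a face of $\sigma$, then $Q_{\sigma'}\subset Q_\sigma$.

We construct a continuous map $\lambda$ on $K$ with $\lambda(\sigma)\subset\Delta(Q_\sigma)$ for all $\sigma$. On the subcomplex of simplices contained in $U_0$, the given selection has this property. Take the other simplices in order of increasing dimension. Such a simplex $\sigma$ meets $U_1$, so that $\operatorname{rk}Q_\sigma\ge\nu>\dim\sigma$. Its boundary has already been mapped into $\Delta(Q_\sigma)$, and by Fact B of Appendix I the map extends over $\sigma$ with values in $\Delta(Q_\sigma)$.

The resulting map satisfies (4) on $K$ with $\gamma/2$ in place of $\gamma$. Compose it with the normalized orthogonal projection onto $L$. On a small enough neighborhood of $X$ in $S$, the composite is defined and satisfies (4) with $\gamma/4$. ∎

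**Proof of Theorem 1.** Suppose that (i) and (ii) both fail. Apply Lemma 1 first with $X_0=\emptyset$, $X=\Psi_0\cap S$, $L=\operatorname{span}\Psi_0$. Apply it again with $X_0=\Psi_0\cap S$, $X=\Psi\cap S$, $L=\operatorname{span}\Psi$. We obtain a selection $\lambda$ on an open set $U\supset\Psi\cap S$.

Choose a continuous $\chi:S\to[0,1]$ with support in $U$ and equal to $1$ on $\Psi\cap S$. (If $\Psi=\{0\}$, take $U=\emptyset$ and $\chi=0$.) Then $\chi\lambda$, extended by zero, is continuous on $S$ and has independent support at each point.

Let $S_-=\{\psi\in S:\psi^0\le0\}$. The compact set $\{\psi\in S_-:\chi(\psi)=0\}$ is disjoint from $\Psi$. Hence there are $\delta z^1,\dots,\delta z^s\in C$ such that at each of its points some $\langle\psi,F'\delta z^j\rangle$ is positive. Put
$$\mu_j(\psi)=\min\{1,\max\{0,\langle\psi,F'\delta z^j\rangle\}\},\qquad v(\psi)=\sum_j\mu_j(\psi)\delta z^j+\chi(\psi)\sum_e\lambda_e(\psi)v^e .$$
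Every term of $\langle\psi,F'v(\psi)\rangle$ is nonnegative, and for $\psi\in S_-$ at least one is positive. So this continuous function has a positive minimum on $S_-$.

Let $z_t(\psi)=\zeta_t(\mu(\psi),\chi(\psi)\lambda(\psi))\in\Omega$. By (1) and differentiability at $\hat z$,
$$F(z_t(\psi))-F(\hat z)=tF'v(\psi)+o(t)$$
uniformly in $\psi$. For all small $t$ we therefore have

$$(5)\qquad \langle\psi,\,F(z_t(\psi))-F(\hat z)\rangle>0\quad\text{for all }\psi\in S_- .$$

Parametrize $S_-$ by $\psi(x)=(-\sqrt{1-\|x\|^2},\,x)$, with $x$ in the closed unit ball of $E^m$. The map $h(x)=r(z_t(\psi(x)))$ is continuous, and (5) gives $\langle x,h(x)\rangle>0$ when $\|x\|=1$. By Fact A of Appendix I, $h$ has a zero. (For $m=0$ this is trivial.)

At the corresponding point $z\in\Omega$ we have $r(z)=0$, and (5) reads $\psi^0\,(f(z)-f(\hat z))>0$. Thus $f(z)<f(\hat z)$. Since $z=\hat z+O(t)$, this contradicts optimality. ∎

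**Remark 1.** Theorems 1 and 1′ of [1] follow from the case of an empty matroid. Suppose that a linearization $C$ of the second kind had $\Psi=\{0\}$. By separation, $y^*=(-1,0,\dots,0)$ is interior to $F'C$, so it is the sum of $m+1$ linearly independent vectors $F'\delta z^j$ with $\delta z^j\in C$. The $\delta z^j$ are linearly independent, so by the definition of the second kind they generate a tent. A multiplier for this tent has $\langle\psi,F'\delta z^j\rangle\le0$ for each $j$, while these numbers sum to $-\psi^0\ge0$. Hence $\psi=0$, contrary to Theorem 1.

**Remark 2.** The maps $\zeta_t$ may be set-valued, as for the approximating cones of [4]. It suffices that all their values satisfy (1), that each graph be a compact subset of $P\times\Omega$, and that every neighborhood of that graph contain the graph of a continuous map $P\to E^n$. Then (5) holds for all values of $\zeta_t$. Since $r$ is continuous, Fact A applies to all sufficiently close approximations. A limit of the zeros so obtained gives a value of $\zeta_t$ at which $r=0$, and (5) applies to it.

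Sometimes Theorem 1 leaves no exceptions, even on a convex cone that is not tangent to $\Omega$.

**Corollary.** Let $\hat z$ be optimal and let $G\subset E^n$. Suppose that for any $v^0,\dots,v^m\in G$, not necessarily distinct, there is an $\epsilon>0$ with $\hat z+\epsilon\operatorname{co}\{0,v^0,\dots,v^m\}\subset\Omega$. Then some nonzero $\psi$ with $\psi^0\le0$ satisfies $\langle\psi,F'\delta z\rangle\le0$ on the closed convex cone generated by $G$.

**Proof.** Take $C=\{0\}$. Let $\mathcal M$ consist of $m+1$ copies of each vector of $G$, all sets of at most $m+1$ elements being independent. Then (1) holds with no remainder. A nonempty set $V(\psi)$ has rank $m+1$, so the multiplier of Theorem 1 has no violations. ∎

### Product Sets

Let $\Omega=\Omega_0\times\Omega_1\times\dots\times\Omega_k$ and $z=(z_0,\dots,z_k)$. Write $F_i$ for the block of $F'$ belonging to $z_i$. The factor $\Omega_0$ collects the constraints that are to be treated classically, and it may be a single point.

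**Definition.** A vector $v$ is *attainable* in $\Omega_i$ if there is a continuous arc $a:[0,\epsilon]\to\Omega_i$, $\epsilon>0$, with $a(0)=\hat z_i$ and $a(t)=\hat z_i+tv+o(t)$.

The attainable vectors form a cone, in general not convex. It contains the radial cone and every linearization of $\Omega_i$ of the first or second kind.

**Theorem 2.** Let $\hat z$ be optimal, let $C_0$ be a tent of $\Omega_0$ at $\hat z_0$, and let $\Omega_1,\dots,\Omega_k$ be arbitrary. Define $\Psi,\Psi_0$ by (2) with $C=C_0\times\{0\}$. Then there are a nonzero $\psi\in\Psi$ and a set $I\subset\{1,\dots,k\}$ such that

$$(6)\qquad \langle\psi,F_iv\rangle\le0\quad\text{for all }i\in\{1,\dots,k\}\setminus I\text{ and all }v\text{ attainable in }\Omega_i .$$

Moreover $|I|\le\dim\Psi-1\le m$, and $|I|\le\dim\Psi_0-1\le m-1$ if $\psi^0=0$.

**Proof.** Let $\mathcal M$ consist of the pairs $e=(i,v)$ with $i\ge1$ and $v$ attainable in $\Omega_i$. A set of pairs is independent if their indices $i$ are distinct. Let $v^e$ have $v$ in block $i$ and zeros elsewhere, and choose an arc $a_e$ for each $e$.

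The tent supplies block $0$ of $\zeta_t$. For block $i\ge1$ take $\hat z_i+\sum(a_e(t\lambda_e)-\hat z_i)$, summed over the elements of $Q$ with index $i$. At most one term is nonzero, so this point lies in $\Omega_i$. It is continuous in $\lambda$ and has the expansion (1). The rank of $V(\psi)$ is the number of factors containing a violation, and Theorem 1 applies. ∎

We turn to the limiting normal cone. Let $D$ be closed and $z\in D$.

- The *tangent cone* $T_D(z)$ consists of the limits of $(z^j-z)/t_j$ with $z^j\in D$ and $t_j\downarrow0$.
- The *regular normal cone* $\hat N_D(z)$ is the polar of $T_D(z)$.
- The *limiting normal cone* $N_D(z)$ consists of the limits of vectors $\eta^j\in\hat N_D(z^j)$ with $z^j\in D$ and $z^j\to z$. It is closed and contains $\hat N_D(z)$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The next lemma is proved in Appendix II.

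**Lemma 2.** Let $D$ be closed and semialgebraic, with $0\in D$. For a vector $\xi$, let $K_D(\xi)$ be the set of real $c$ for which there are $z^j\in D\setminus\{0\}$ and $\eta^j\in\hat N_D(z^j)$ with
$$z^j\to0,\qquad \eta^j+c\,z^j/\|z^j\|\to\xi .$$
Then $\{(\xi,c):c\in K_D(\xi)\}$ is semialgebraic, and every $K_D(\xi)$ is finite.

**Theorem 3.** Let $F$ be continuously differentiable, let $\Omega_0$ be closed, and let $\Omega_1,\dots,\Omega_k$ be closed and semialgebraic. Let $\hat z$ be optimal, and let $\nu\le m+1$ be the dimension of
$$L=\operatorname{span}\{\psi:\ \psi^0\le0,\ F_0^T\psi\in N_{\Omega_0}(\hat z_0)\}.$$
Then there is a nonzero $\psi$ with $\psi^0\le0$ such that

(i) $F_i^T\psi\in N_{\Omega_i}(\hat z_i)$ for all $i=0,\dots,k$;

(ii) $F_i^T\psi\in\hat N_{\Omega_i}(\hat z_i)$ for all but at most $\nu-1$ of the indices $i=1,\dots,k$.

Part (i) alone is Mordukhovich's rule. The proof uses his method of metric approximation [7], with weights chosen so that few factors move.

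**Proof.** Translate so that $\hat z=0$ and $F(0)=0$. Fix positive weights $w_1,\dots,w_k$. For $\delta>0$ let $R_\delta=\{(y^0,0,\dots,0):y^0\le-\delta\}$, and minimize over $\Omega$ the function

$$(7)\qquad \operatorname{dist}(F(z),R_\delta)+\|z_0\|^2+\sum_{i=1}^kw_i\|z_i\| .$$

It is continuous and coercive, and its value at $0$ is $\delta$. So a minimizer $z^\delta$ exists, and $z^\delta\to0$ as $\delta\to0$. By optimality, $F(z^\delta)\notin R_\delta$ for small $\delta$.

Let $\psi_\delta$ be the unit vector pointing from $F(z^\delta)$ to its nearest point in $R_\delta$. Then $\psi_\delta^0\le0$, and the distance function has gradient $-\psi_\delta$ at $F(z^\delta)$. Put $\xi_i^\delta=(\partial F(z^\delta)/\partial z_i)^T\psi_\delta$. Varying one block at a time in (7) gives $\xi_0^\delta-2z_0^\delta\in\hat N_{\Omega_0}(z_0^\delta)$ and, for $i\ge1$,

$$(8)\qquad \xi_i^\delta-w_i\,z_i^\delta/\|z_i^\delta\|\in\hat N_{\Omega_i}(z_i^\delta)\qquad\text{if }z_i^\delta\ne0,$$

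$$(9)\qquad \langle\xi_i^\delta,v\rangle\le w_i\|v\|\ \text{ for all }v\in T_{\Omega_i}(0)\qquad\text{if }z_i^\delta=0 .$$

Let $\delta\to0$ along a sequence on which $I_w=\{i\ge1:z_i^\delta\ne0\}$ is constant and $\psi_\delta\to\psi_w$. Then $\xi_i^\delta\to F_i^T\psi_w$. The unit vector $\psi_w$ has $\psi_w^0\le0$ and $F_0^T\psi_w\in N_{\Omega_0}(0)$. Hence $\psi_w\in L$ and $\nu\ge1$. From (8) and (9),

$$(10)\qquad w_i\in K_{\Omega_i}(F_i^T\psi_w),\qquad \operatorname{dist}(F_i^T\psi_w,N_{\Omega_i}(0))\le w_i\qquad(i\in I_w),$$

$$(11)\qquad \langle F_i^T\psi_w,v\rangle\le w_i\|v\|\ \text{ for all }v\in T_{\Omega_i}(0)\qquad(i\ge1,\ i\notin I_w).$$

For a set $I\subset\{1,\dots,k\}$ with $|I|=\nu$, consider
$$\{(\psi,(c_i)_{i\in I}):\ \psi\in L\cap S,\ \ c_i\in K_{\Omega_i}(F_i^T\psi)\text{ for }i\in I\}.$$
By Lemma 2 this set is semialgebraic and has finite fibers over $L\cap S$. Its dimension is therefore at most $\nu-1$, and its projection to the $\nu$ coordinates $c_i$ has measure zero. By (10), $|I_w|\le\nu-1$ for all $w$ outside a null set.

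Finally let $w\to0$ outside this null set, along a sequence on which $I_w=I$ is constant and $\psi_w\to\psi$. For $i=0$ and for $i\in I$, closedness of the limiting cones gives (i). For the other indices, (11) gives $F_i^T\psi\in\hat N_{\Omega_i}(0)\subset N_{\Omega_i}(0)$. ∎

### Examples

In each example $\hat z=0$. Let $A_p$ denote the union of the $p$ nonnegative coordinate half-axes of $E^p$.

**Example 1 (comparison with the earlier rules).** Let $z=(s,a,b,c)\in E^1\times A_3$ and $m=1$, and let
$$f=-s+o(\|z\|),\qquad r=a-b+o(\|z\|),$$
with $r$ continuous. Every convex cone of tangent directions lies in the product of $E^1$ with one half-axis, and so has one of the multipliers $(0,\pm1)$. The multiplier $(0,1)$ also satisfies the rules of Clarke and Mordukhovich, because $(1,-1,0)$ is normal to $A_3$ along its third half-axis. None of these conditions excludes the origin.

With $C_0=E^1$, however, $\Psi$ is the line $\{(0,\psi^1)\}$, and Theorem 2 allows no exceptional factor. Every nonzero $\psi\in\Psi$ violates (6) on the first or second half-axis. So the origin is not optimal.

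**Example 2 (the bounds are attained).** Let $k=m\ge1$, let $\Omega_0$ be a point, and let $\Omega_i=A_{m+2}$ for $i\geq 1$. Choose a linear $F$ with two properties:

- the $m+2$ columns of each $F_i$, $i\geq 1$, positively span $E^{m+1}$;
- $y^*=(-1,0,\dots,0)$ is not in the linear span of any $m$ of these columns.

The first property holds on a nonempty open set of matrices and the second on a dense set, so such an $F$ exists. For $z\in\Omega$, the vector $F(z)$ is a combination of at most $m$ columns. Hence $r(z)=0$ forces $f(z)=0$, and $0$ is optimal. Yet every nonzero $\psi$ has a violation in each of the $m$ factors. So $m$ cannot be lowered in Theorems 1, 2 or 3.

For the abnormal bound, take $\Omega_0=C_0=E^1$, with variable $s$, and $m-1$ factors $A_{m+1}$. Let $f=-s$ and $r=s^2b+\sum B_iz_i$. Here the columns of each $B_i$ positively span $E^m$, and $b$ is not in the span of any $m-1$ columns. Feasibility forces $s=0$, so $0$ is optimal. Every nonzero $\psi\in\Psi$ is abnormal and has violations in all $m-1$ factors.

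**Example 3 (the hypotheses on the factors).** Let $\theta_1,\dots,\theta_k$ be real numbers that are linearly independent over the rationals, and let $\Omega_i=\{0\}\cup\{\pm\theta_i/j:j=1,2,\dots\}$. Take $r=\sum z_i$ and $f=\sum i\,z_i$. The origin is the only feasible point. Each tangent cone is $E^1$, and for nonzero $\psi$ the number $F_i^T\psi=i\psi^0+\psi^1$ vanishes for at most one $i$. There are thus at least $k-1$ exceptions, although $m=1$. So attainable vectors cannot be replaced by tangent vectors in Theorem 2, and Theorem 3 fails for arbitrary closed factors.

## II. APPLICATIONS

### 1. Lagrange Multipliers with a Restricted Support

Let a matroid be given on $\{1,\dots,n\}$, and let $\Omega$ be the set of vectors whose support is independent. Examples are the vectors with a bounded number of nonzero entries, and the functions on the edges of a graph that are supported on a forest.

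**Theorem 4.** Let $\hat z$ be optimal, with support $B$, and let $\rho$ be the rank of the matrix $(\partial r(\hat z)/\partial z_j)_{j\in B}$. Then there is a nonzero $\psi$ with $\psi^0\le0$ such that the support $Z$ of $F'^T\psi$ is disjoint from $B$ and
$$\operatorname{rk}(B\cup Z)\le|B|+m-\rho .$$

**Proof.** Let $C$ be the coordinate subspace belonging to $B$. Let $\mathcal M$ consist of the signed unit vectors in the coordinates $j\notin B$. Call a set of them independent if its coordinates are distinct and, together with $B$, form an independent set. This is a matroid, and (1) holds with no remainder. For $\psi\in\Psi$ the set $Z$ misses $B$, and $\operatorname{rk}V(\psi)=\operatorname{rk}(B\cup Z)-|B|$. Since $\dim\Psi\le m+1-\rho$, Theorem 1 gives the result. ∎

When $B=\{1,\dots,n\}$, this is Lagrange's rule.

### 2. Nonlinear Programming

Consider the minimization of $f(x)$ subject to $q_i(x)\in D_i$ for $i=0,\dots,k$. Assume that $f$ and $q=(q_0,\dots,q_k)$ are continuously differentiable, that all $D_i$ are closed, and that $D_1,\dots,D_k$ are semialgebraic. The *defect* $d$ at $\hat x$ is the number of scalar components of $q$ minus the rank of $q'(\hat x)$.

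**Theorem 5.** At a local minimizer $\hat x$ there are a number $\alpha\ge0$ and vectors $\mu_i\in N_{D_i}(q_i(\hat x))$, not all of these zero, such that
$$\alpha\nabla f(\hat x)+\sum_{i=0}^kq_i'(\hat x)^T\mu_i=0,$$
and such that $\mu_i\in\hat N_{D_i}(q_i(\hat x))$ for all but at most $d$ of the indices $i\ge1$.

**Proof.** Introduce variables $s_i\in D_i$ and the equations $s-q(x)=0$. Apply Theorem 3 with $\Omega_0=E^n\times D_0$ and $\Omega_i=D_i$, writing $\psi=(-\alpha,\mu_0,\dots,\mu_k)$. Every $\psi\in L$ satisfies the displayed linear equation, whose solution space has dimension at most $d+1$. ∎

For a complementarity program, let $D_i=\{(a,b):a,b\ge0,\ ab=0\}$ for each pair whose two members vanish at $\hat x$. Put the other active constraints into $q_0$ and discard the inactive ones. Limiting normals then express M-stationarity [13], and regular normals express strong stationarity.

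For $d=0$ we must have $\alpha>0$, and we recover strong stationarity under linear independence [14]. In general, with no constraint qualification, some M-stationary multiplier of Fritz John type is strongly stationary at all but $d$ pairs. This special case is the one related to [11]. Theorem 5 also covers nonpolyhedral factors, such as second order cone complementarity sets and sets of matrices of bounded rank.

### 3. Optimal Control

Consider the system

$$(12)\qquad x_{i+1}-x_i=f_i(x_i,u_i),\qquad x_i\in E^n,\quad u_i\in U_i,\quad i=0,\dots,k-1,$$

with $x_0$ given. The cost $\sum f_i^0(x_i,u_i)$ is to be minimized subject to $g(x_k)=0$, where $g:E^n\to E^\ell$. Let $(\hat x,\hat u)$ attain the minimum, and put $\underline f_i=(f_i^0,f_i)$. We assume that $\underline f_i(\cdot,\hat u_i)$ and $g$ are continuous, and differentiable at $\hat x_i$ and $\hat x_k$ respectively. The sets $U_i$ are arbitrary.

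**Definition.** A set $W\subset E^{n+1}$ is *jointly attainable* at stage $i$ if the following holds for all $w^1,\dots,w^s\in W$. There is a continuous map $\phi(x,\alpha)\in\underline f_i(x,U_i)$, defined for $x$ near $\hat x_i$ and small $\alpha\ge0$ in $E^s$, such that $\phi(x,0)=\underline f_i(x,\hat u_i)$ and

$$(13)\qquad \phi(x,\alpha)=\underline f_i(x,\hat u_i)+\sum_j\alpha_jw^j+o(\|x-\hat x_i\|+\|\alpha\|).$$

A vector $w$ is *attainable* at stage $i$ if $\{w\}$ is jointly attainable.

**Theorem 6.** Let $J$ be a set of stages, possibly empty, and let $W_i$ be jointly attainable at stage $i$ for each $i\in J$. Then there are $p^0\le0$ and $\pi\in E^\ell$, not both zero, such that the solution of

$$(14)\qquad p_k=g'(\hat x_k)^T\pi,\qquad p_i-p_{i+1}=\Big[\frac{\partial\underline f_i(\hat x_i,\hat u_i)}{\partial x}\Big]^T(p^0,p_{i+1})$$

has the following properties:

(i) at every stage $i\in J$, $\langle(p^0,p_{i+1}),w\rangle\le0$ for all $w\in W_i$;

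(ii) at all but at most $\ell$ of the other stages, the same inequality holds for every attainable $w$. If $p^0=0$, there are at most $\ell-1$ exceptions.

**Proof.** Let $\Omega\subset E^{n+1}$ be the set of pairs $(c,x_k)$ of total cost and final state produced by (12). We minimize $c$ on $\Omega$ subject to $g(x_k)=0$, so $m=\ell$. Let $M_i$ be the Jacobian matrix at $\hat x_i$ of the map $(c,x)\mapsto(c,x)+\underline f_i(x,\hat u_i)$. Put $\Phi_i=M_{k-1}\cdots M_{i+1}$, with $\Phi_{k-1}$ the identity.

Let $C$ be the convex cone generated by the sets $\Phi_iW_i$, $i\in J$. Let $\mathcal M$ consist of the pairs $e=(i,w)$ with $i\notin J$ and $w$ attainable at stage $i$, and put $v^e=\Phi_iw$. A set of pairs is independent if their stages are distinct.

To construct $\zeta_t$, write each $\delta z^j$ as a nonnegative combination of finitely many generators of $C$. The coefficients $\alpha$ of these generators in $\sum\mu_j\delta z^j$ are then nonnegative linear functions of $\mu$. At a stage $i\in J$, use the velocity $\phi(x_i,t\alpha)$ formed with the generators of that stage. At a stage $i\notin J$, use
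$$\underline f_i(x_i,\hat u_i)+\sum_e\big(\phi_e(x_i,t\lambda_e)-\underline f_i(x_i,\hat u_i)\big),$$
summed over the elements of $Q$ at that stage. At most one term of the sum is nonzero, so every velocity used is produced by a control in $U_i$.

By induction on $i$, the states are continuous in $(\mu,\lambda)$ and lie within $O(t)$ of $\hat x_i$. By (13), each step multiplies the deviation of $(c,x)$ by $M_i$ and adds $t$ times the chosen combination of vectors $w$, up to a uniform $o(t)$. Hence the endpoint satisfies (1).

Theorem 1 now gives $\psi=(p^0,\pi)$. Equation (14) says that $(p^0,p_{i+1})=\Phi_i^TF'^T\psi$, and (i) and (ii) follow. ∎

Suppose that $\underline f_i$ is continuously differentiable in $(x,u)$. Then $(\partial\underline f_i/\partial u)\,\delta u$ is attainable for every $\delta u$ in the radial cone of $U_i$ at $\hat u_i$. Theorem 6 of [1] assumes that each radial cone is a linearization of the first kind. For the present problem, its stationarity condition holds without that assumption at all but $\ell$ stages.

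**A Maximum Principle.** Put $H_i(u)=\langle(p^0,p_{i+1}),\underline f_i(\hat x_i,u)\rangle$.

**Corollary.** Suppose in addition that $\underline f_i(\cdot,u)$ is continuous for every $i$ and $u\in U_i$, and that $\underline f_i(x,U_i)$ is star-shaped about $\underline f_i(x,\hat u_i)$ for all $x$ near $\hat x_i$. Then the multipliers in (14) can be chosen so that

$$(15)\qquad H_i(\hat u_i)=\max_{u\in U_i}H_i(u)$$

holds at all but at most $\ell$ stages. No exception occurs at a stage where $\underline f_i(x,U_i)$ is convex for all $x$ near $\hat x_i$.

**Proof.** The map $\phi(x,\alpha)=(1-\alpha)\underline f_i(x,\hat u_i)+\alpha\underline f_i(x,u)$ shows that $\underline f_i(\hat x_i,u)-\underline f_i(\hat x_i,\hat u_i)$ is attainable. At a convex stage, convex combinations show that these vectors are jointly attainable. Apply Theorem 6 with $J$ the set of convex stages. ∎

If every stage is convex, this is Halkin's maximum principle [15] for the present problem. The first construction in Example 2 is a control problem of this type, with $\underline f_i(x,u)=F_{i+1}u$, $x_0=0$ and $g(x)=x$. It shows that $\ell$ exceptions can be unavoidable.

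## CONCLUSION

The multiplier rule of [1] extends to variations that can be combined only along the independent sets of a matroid. The price is a set of violations of rank less than the dimension of the multiplier cone. This bound does not grow with the number of branches or factors, and it is attained. For continuously differentiable data and closed semialgebraic factors, the limiting normal rule has a parallel improvement.

The theorems do not identify the exceptions in advance. They also require differentiability at the optimal point, so they do not replace the rules of [4]–[7] for nonsmooth data.

## APPENDIX I. TWO TOPOLOGICAL FACTS

**Fact A.** Let $h$ be a continuous map from the closed unit ball of $E^m$ to $E^m$, with $\langle x,h(x)\rangle>0$ whenever $\|x\|=1$. Then $h$ has a zero.

**Proof.** Otherwise Brouwer's theorem gives a point with $x=-h(x)/\|h(x)\|$. At this point $\|x\|=1$ and $\langle x,h(x)\rangle<0$. ∎

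**Fact B.** Let $Q$ be a finite subset of a matroid, and let $\sigma$ be a simplex with $0\le\dim\sigma<\operatorname{rk}Q$. Then every continuous map $\partial\sigma\to\Delta(Q)$ extends continuously to $\sigma$.

Indeed, the independence complex of a finite matroid of rank $d\ge1$ is pure and shellable of dimension $d-1$. It is therefore contractible or homotopy equivalent to a wedge of $(d-1)$-spheres; see Björner [16]. In either case it is nonempty and $(d-2)$-connected.

## APPENDIX II. PROOF OF LEMMA 2

The lemma is a local relative of the finiteness theorem for asymptotic critical values [17], and we prove it directly. We use quantifier elimination, curve selection, Puiseux expansions and semialgebraic choice [18], [19]. We also use uniform monotonicity [19]: for a semialgebraic family of maps of one real variable, there is an $N$ such that the domain of each map is the union of a finite set and at most $N$ open intervals, on each of which the map is $C^1$ with monotone coordinates.

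The graph of $K_D$ is semialgebraic by quantifier elimination. Let $D\subset E^p$, and suppose that some $K_D(\xi)$ is infinite. It then contains a compact interval $J$ of length $|J|>0$. For $c\in J$ and $\tau,\epsilon>0$, let $X(c,\tau,\epsilon)$ be the set of unit vectors $u$ with $\tau u\in D$ such that

$$(16)\qquad |\langle\xi,u\rangle-c|<\epsilon\qquad\text{and}\qquad\|\eta+cu-\xi\|<\epsilon\ \text{ for some }\eta\in\hat N_D(\tau u).$$

We first show that, for fixed $c$ and $\epsilon$, this set is nonempty for all small $\tau$. Curve selection gives semialgebraic arcs $z(\tau)\in D\setminus\{0\}$ and $\eta(\tau)\in\hat N_D(z(\tau))$ with $z\to0$ and $\eta+cz/\|z\|\to\xi$. We may parametrize them by $\tau=\|z\|$, and they are $C^1$ for small $\tau$.

Write $z=\tau u$. Since $u$ is bounded, its Puiseux expansion gives $\tau u'\to0$. Both $z'$ and $-z'$ are tangent to $D$, so $\langle\eta,u+\tau u'\rangle=0$. As $\eta$ is bounded, $\langle\eta,u\rangle\to0$, and hence $\langle\xi,u\rangle\to c$. Thus (16) holds for small $\tau$.

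Now choose $u(c,\tau,\epsilon)\in X(c,\tau,\epsilon)$ semialgebraically wherever this set is nonempty. Let $N$ be given by uniform monotonicity for the maps $c\mapsto u(c,\tau,\epsilon)$. Fix $\epsilon$. By the preceding step and dominated convergence, the measure of the domain of this map tends to $|J|$ as $\tau\to0$. So for some $\tau$ there is an interval $[c_1,c_2]$ of length $|J|/(2N)$ on which $u$ is $C^1$ with monotone coordinates. The curve $u$ has length at most $2p$ on this interval.

Let $\dot u$ denote the derivative in $c$. Then $\langle u,\dot u\rangle=0$. Also $\pm\dot u\in T_D(\tau u)$, so $\langle\eta,\dot u\rangle=0$ for the vector $\eta$ in (16). Consequently
$$|\langle\xi,\dot u\rangle|=|\langle\xi-cu-\eta,\dot u\rangle|\le\epsilon\|\dot u\| .$$
Integrating, and using the first inequality of (16) at both ends, we obtain
$$\frac{|J|}{2N}=c_2-c_1\le2\epsilon+2p\epsilon .$$
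Since $N$ does not depend on $\epsilon$, this is false for small $\epsilon$. ∎
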